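# HOW FAR BAYES ESTIMATES OF A CONTINUOUS SURVIVAL FUNCTION CAN BE IMPROVED

Claude

*Autonomous unpublished manuscript*

A survival function with a density is to be estimated on $[0,1]$, under integrated squared error, from $n$ lifetimes censored on the right at known constants. We consider Bayes estimates for pure jump priors neutral to the right whose Lévy measures vary continuously in time. Such an estimate is admissible if and only if it coincides with the estimate for a beta process. Otherwise its risk can be lowered by a fixed positive amount at every continuous distribution. For a class of homogeneous priors, with all censoring at time 1, we find the exponent of the largest such amount. For the gamma process with linear shape function and intensity $\tau$, the amount is of order $n^{-4}$ if $\tau>3/2$ and is $n^{-\tau-5/2+o(1)}$ otherwise. We also construct explicit improvements on the noninformative limit of the gamma estimate for $n\ge4$, and on the Fleming–Harrington estimate for $n\ge3$.

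*Key words and phrases.* Admissibility, censored data, process neutral to the right, gamma process, beta process, exchangeability.

## 1. Introduction and summary

Let $X_1,\dots,X_n$ be a sample from a distribution $F$ on $(0,\infty)$, and put $S=1-F$. We observe $Z_i=\min(X_i,y_i)$, where the $y_i\in(0,1]$ are known. An estimate $\delta$ of $S$ has risk
$$R(F,\delta)=E_F\|\delta-S\|^2,\qquad \|f\|^2=\int_0^1f(t)^2\,dt.$$
Admissibility will refer to the class $\mathcal F$ of all distributions with a density. We measure how far $\delta$ can be improved by its *gain*
$$G(\delta)=\sup_{\delta'}\inf_{F\in\mathcal F}\,[R(F,\delta)-R(F,\delta')]\ \ge 0 .$$

Ferguson and Phadia [7], extending Susarla and Van Ryzin [16], computed the Bayes estimate of $S$ for the priors neutral to the right of Doksum [4]. Their examples were the gamma process, a simple homogeneous process, and the Dirichlet process. The last two are beta processes in the sense of Hjort [9]; see also Walker and Muliere [17]. Ferguson and Phadia also found that the noninformative limit of the gamma estimate weights the observations unequally, and they raised the possibility that it might do better than the product limit estimate.

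All these priors live on discrete distributions, so the Bayes property does not settle admissibility in $\mathcal F$. The large sample theory of Kim and Lee [11], [12] does not separate the gamma process from the beta process. The closest earlier result is that of Dempsey and McCullagh [3]. They show that, among nondegenerate homogeneous priors, only the simple homogeneous process (their harmonic process) has predictive distributions that are continuous at tied samples. Such a discontinuity does not by itself imply inadmissibility. The Pitman–Yor prediction rule is discontinuous at ties, yet on untied, uncensored samples of a given size it equals a Dirichlet estimate.

Admissibility of the empirical and product limit estimates is treated by Cohen and Kuo [2], Meeden, Ghosh, Srinivasan and Vardeman [13], and Phadia and Yu [14]. Brown [1] and Yu [18] found that discrete and continuous problems can have different answers when the loss is integrated against $dF$.

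In Section 2 we give a necessary and sufficient condition for admissibility, for every $n$ and every set of censoring constants, within the class of regular priors defined there. Section 3 contains upper and lower bounds with matching exponents for the gain, for homogeneous priors satisfying an expansion (3.1) and with all $y_i=1$. The gains are small compared with a risk of order $1/n$, so these bounds also limit what any competitor can achieve. Section 4 gives an explicit improvement which applies to some estimates that are not proper Bayes. Examples follow in Section 5.

## 2. Admissibility with priors neutral to the right

**2.1. The estimates.** Suppose that, for $t\le1$, the process $Y_t=-\log S(t)$ has independent increments with
$$Ee^{-\theta Y_t}=\exp\Big\{-\int_0^t\!\!\int_0^\infty(1-e^{-\theta z})\,\nu_s(dz)\,ds\Big\}.$$
Put $\varphi_{h,d}(s)=\int e^{-hz}(1-e^{-z})^d\,\nu_s(dz)$, $\varphi_h=\varphi_{h,1}$ and $g_h=1/\varphi_h$. We call the prior *regular* if each of $\varphi_0,\varphi_1,\dots$ is finite, positive and continuous on $[0,1]$. Then $g_0<g_1<\cdots$.

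Let $N(t)=\#\{i:Z_i>t\}$, and let $d(x)$ be the number of uncensored observations at $x$. When no uncensored observation equals a censoring constant, the posterior mean of $S(t)$ is
$$\exp\Big\{-\int_0^t\varphi_{N(s)}(s)\,ds\Big\}\prod_{x\le t,\ d(x)>0}\frac{\varphi_{N(x)+1,d(x)}(x)}{\varphi_{N(x),d(x)}(x)}.\tag{2.1}$$
This is the corollary to Theorem 4 of [7], with the jump distribution given in [6]. Ties do not occur under a continuous $F$, so there (2.1) equals
$$\delta(t)=\exp\Big\{-\int_0^t\varphi_{N(s)}(s)\,ds\Big\}\prod_{x\le t}\frac{g_{N(x)}(x)}{g_{N(x)+d(x)}(x)}.\tag{2.2}$$
We use (2.2) to define $\delta$ for tied data as well.

By a *beta process* we mean the case $\nu_s(dz)=c(s)e^{-\sigma(s)z}(1-e^{-z})^{-1}dz$, with $c$ and $\sigma$ positive and continuous. Here $g_h=(h+\sigma)/c$, and (2.1) and (2.2) agree even at ties.

**THEOREM 1.** *Let the prior be regular, and let $r(t)=\#\{i:y_i>t\}$.*

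(a) *If $h\mapsto g_h(t)$ is affine on $\{0,\dots,r(t)\}$ for every $t\in(0,1)$, then $\delta$ is the Bayes estimate for a beta process and is admissible in $\mathcal F$.*

(b) *Otherwise $G(\delta)>0$. Indeed there are $\epsilon>0$ and an estimate $\delta'$ with $R(F,\delta')\le R(F,\delta)-\epsilon$ for all continuous $F$.*

An improved estimate can always be made nonincreasing with values in $[0,1]$, since projection on this closed convex subset of $L^2$ does not increase the loss.

**2.2. A formula for the gain.** Cut $[0,1]$ at the $y_i$ into closed intervals. Let $\mathcal X$ be their disjoint union, together with an isolated last point $\infty$ that represents lifetimes beyond 1. This is a compact ordered space, and every continuous $F$ induces a law on it.

Subject $i$ is *followed* through the intervals lying in $[0,y_i]$. Its datum is $X_i$ if $X_i$ lies in one of them, and an isolated symbol "censored" otherwise. The data $Z$ then depend continuously on the $X_i$ and range over a compact metric space. In (2.2), let $N(x)$ count the subjects who are followed through the interval containing $x$ and have $X_i>x$. The factors in (2.2) telescope when observations merge, so $Z\mapsto\delta$ is continuous into $L^2[0,1]$.

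For any prior $\Pi$ on the laws on $\mathcal X$, let $X_0,X_1,\dots,X_n$ be a sample from $F\sim\Pi$. The Bayes estimate is then
$$m(t)=P(X_0>t\mid Z).$$
The next lemma is a quantitative form of the classical complete class argument.

**LEMMA 1.** *We have $G(\delta)=\min_\Pi E\|m-\delta\|^2$. The value of $G(\delta)$ is unchanged if $\mathcal F$ is replaced by all continuous distributions.*

**PROOF.** For a continuous $L^2$-valued function $\eta$ of the data,
$$\int[R(F,\delta)-R(F,\delta+\eta)]\,d\Pi=E[2\langle\eta,m-\delta\rangle-\|\eta\|^2].$$
The integrand on the left is the $F^{n+1}$-integral of a continuous function on $\mathcal X^{n+1}$. Hence the expression is affine and continuous on the weakly compact convex set of priors. It is also concave and continuous in $\eta$. Its supremum over $\eta$ is $E\|m-\delta\|^2$, because continuous functions are dense among square integrable ones. The minimax theorem [15] gives $G(\delta)\ge\min_\Pi E\|m-\delta\|^2$, even with the infimum in $G$ taken over all laws on $\mathcal X$.

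Conversely, fix $\Pi$. Divide each interval into $2^l$ equal cells, nested in $l$, and regard $\infty$ as the cell $(1,2)$. Let $F^l\in\mathcal F$ spread the $F$-mass of each cell uniformly over that cell. Redrawing each $X_i$ uniformly in its cell gives data $Z^l$ from $F^l$, and $Z^l\to Z$.

The posterior mean of $S^l=1-F^l$ given $Z^l$ is $m^l=E[S^l\mid\text{cell labels of }Z]$. Since $\|S^l-S\|^2\le2^{-l}$, martingale convergence gives $E\|m^l-m\|^2\to0$. For every estimate $\delta'$, therefore,
$$E[R(F^l,\delta)-R(F^l,\delta')]\le E\|\delta(Z^l)-m^l\|^2\longrightarrow E\|\delta-m\|^2.\tag{2.3}$$
This gives the reverse inequality. ∎

**2.3. Proof of Theorem 1.** (a) Let $\Pi$ be the beta process with $c=1/(g_1-g_0)$ and $\sigma=cg_0$. Its estimate is (2.2), so the limit in (2.3) is zero.

Suppose $R(F,\delta')\le R(F,\delta)$ on $\mathcal F$. By the parallelogram law, $(\delta+\delta')/2$ improves on $\delta$ by at least $\frac14E_F\|\delta-\delta'\|^2$. Hence (2.3) gives $E\|\delta(Z^l)-\delta'(Z^l)\|^2\to0$.

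Let $\lambda$ be Lebesgue measure on the intervals plus a unit mass at $\infty$. By (2.1), the law of $X_{j+1}$ given $X_1,\dots,X_j$ is at least $b\lambda$ for some constant $b>0$ and all $j<n$. So the law of the sample is at least $b^n\lambda^n$, and the same is true after redrawing within cells. It follows that $\delta'=\delta$ almost everywhere for $\lambda^n$. The two risks thus agree on $\mathcal F$.

(b) By Lemma 1 it suffices to show that $m=\delta$ a.s. is impossible for every $\Pi$. Suppose it holds.

By continuity there are $r\ge2$, $h\le r-2$ and an interval $J=(a,b]$ on which
$$r(t)=r,\qquad g_{h+2}(t)-2g_{h+1}(t)+g_h(t)\ne0 .$$
We may take the closure of $J$ interior to one interval of $\mathcal X$. By right continuity, almost surely $m=\delta$ throughout $[a,b]$. Number the subjects followed through $J$ as $1,\dots,r$.

The event $H=\{X_0,\dots,X_r>a\}$ has positive probability. Indeed $P(X_0>a\mid Z)=\delta(a)>0$, so by exchangeability the conditions $X_i>a$ can be imposed one at a time.

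Condition on $H$. Let $W_i=X_i$ if $X_i\in J$, and $W_i=*$ otherwise. The variables $W_0,\dots,W_r$ are exchangeable. Given the others, $W_0$ has survival function $\delta(t)/\delta(a)$ on $J$, since this ratio depends only on $W_1,\dots,W_r$. This law has an atom at $*$ and an absolutely continuous part with positive density on $J$.

Imposing conditions one coordinate at a time again, we see that with positive probability $(W_2,\dots,W_r)$ has exactly $h$ entries $*$, while its other $r-1-h\ge1$ entries are distinct. Fix such a value outside a null set. Let $x$ be its largest entry in $J$, and put $A=(a,x)$.

Let $\mu$ be the conditional law of $W_1$, and let $K(w,\cdot)$ be that of $W_0$ given also $W_1=w$. The measure $\mu(dw)K(w,dw')$ is symmetric. Write $g_j=g_j(x)$ and $q=\exp(-\int_x^b\varphi_h)$. Formula (2.2) gives, for some $p\in(0,1)$,
$$K(x,A)=K(*,A)=1-p,$$
$$K(x,\{*\})=pq\frac{g_h}{g_{h+2}},\qquad K(*,\{x\})=p\Big(1-\frac{g_{h+1}}{g_{h+2}}\Big),$$
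$$K(w,\{x\})=\zeta K(w,\{*\})\quad(w\in A),\qquad\text{where }\zeta=\frac{g_{h+1}-g_h}{q\,g_h}.$$

Integrate the last relation over $A$ against $\mu$. By symmetry, $\mu\{x\}(1-p)=\zeta\mu\{*\}(1-p)$. Symmetry also gives $\mu\{*\}=\int K(w,\{*\})\,\mu(dw)>0$ and
$$\mu\{x\}K(x,\{*\})=\mu\{*\}K(*,\{x\}).$$
Substitution yields $g_{h+1}-g_h=g_{h+2}-g_{h+1}$, contrary to the choice of $J$. ∎

## 3. The size of the gain for homogeneous processes

In this section $\nu_s$ does not depend on $s$, and all $y_i=1$. We write $G_n$ for $G(\delta)$. The letter $C$ denotes positive constants that depend only on the prior, and $\asymp$ means equality up to such factors.

**THEOREM 2.** *Suppose that, for some $c,\sigma,\beta>0$ and $\kappa\ne0$,*
$$g(h):=c/\varphi_h=h+\sigma-(\kappa+o(1))h^{-\beta}\qquad(h\to\infty).\tag{3.1}$$
*Then, for all large $n$,*
$$G_n\asymp n^{-2-2\beta}\qquad\text{if }\sigma>2\beta,$$
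$$C^{-1}n^{-2-\sigma}\le G_n\le n^{-2-\sigma}e^{C\sqrt{\log n}}\qquad\text{if }\sigma\le2\beta.$$

The first rate comes from samples with a positive fraction of survivors, and the second from samples with few survivors. Throughout the proof, (2.2) takes the form
$$\delta(t)=\frac{g(N(t))}{g(n)}D(t),\qquad D(t)=\exp\Big\{-c\int_0^t\frac{ds}{g(N(s))}\Big\}.\tag{3.2}$$

**3.1. The upper bound.** In Lemma 1 take the beta process with the constant parameters $c,\sigma$. Its estimate $m$ is (3.2) with $g(h)$ replaced by $h+\sigma$. Comparing the factors gives $\delta(t)/m(t)=1+O((N(t)+1)^{-1-\beta})$, and so
$$|\delta(t)-m(t)|\le Cn^{-1}(N(t)+1)^{-\beta}.$$

If $N$ is binomial $(n,p)$ and $k=\lceil2\beta\rceil$, then
$$E(N+1)^{-k}\le k!\,E[(N+1)\cdots(N+k)]^{-1}\le k!\,(np)^{-k}.$$
By Jensen's inequality, $G_n\le Cn^{-2-\rho}E\,S(1)^{-\rho}$ for $0\le\rho\le2\beta$. For $0\le\rho<\sigma$,
$$\log E\,S(1)^{-\rho}=c\int_0^\infty\frac{(e^{\rho z}-1)e^{-\sigma z}}{1-e^{-z}}\,dz\le\frac{C}{\sigma-\rho}.$$
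Take $\rho=2\beta$ if $\sigma>2\beta$, and $\rho=\sigma-(\log n)^{-1/2}$ otherwise.

**3.2. Priors for which $\delta$ is nearly Bayes.** For each $n$ choose a prior attaining the minimum in Lemma 1. Put $e=m-\delta$ and $\varepsilon^2=E\|e\|^2=G_n$. If the lower bound is false, then along some sequence of $n$
$$n\varepsilon=o(n^{-\min(\beta,\sigma/2)}).\tag{3.3}$$
We assume (3.3) for the rest of the section and derive a contradiction.

At any fixed $t$, exchangeability of $X_0,\dots,X_n$ gives
$$(n-h)E[m;N=h]=(h+1)E[1-m;N=h+1],\qquad0\le h<n.\tag{3.4}$$
Fix $\theta$ with $0<\theta<\min(1,\beta,\sigma/2,g(0))$.

**LEMMA 2.** *Under (3.3), $\int_0^1E(N(t)+1)^{-\theta}\,dt\le Cn^{-\theta}$.*

**PROOF.** Let $\ell(h)=\min(h+\theta,\,g(h)-\theta)$. This is positive, and it equals $h+\theta$ for large $h$. Define $w_0=1$ and $w_h=hw_{h-1}/\ell(h)$, so that $w_h\asymp(h+1)^{-\theta}$. Multiplying (3.4) by $w_h$ and summing gives
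$$E\big[w_N\{(n-N+\ell(N))m-\ell(N)\}\big]\le0.$$
Now $n-N+\ell(N)=g(n)+O(1)$, $g-\ell\ge\theta$, and $D(t)\ge1-c\int_0^tds/g(N(s))$. Therefore
$$\theta Ew_{N(t)}\le CE\Big[w_{N(t)}\,g(N(t))\Big(\frac1{g(n)}+\int_0^t\frac{ds}{g(N(s))}\Big)\Big]+CnE|e(t)|.$$
We have $w_hg(h)\asymp(h+1)^{1-\theta}$ and $N(t)\le N(s)\le n$. So $u(t)=E(N(t)+1)^{-\theta}$ satisfies
$$u(t)\le Cn^{-\theta}+C\int_0^tu(s)\,ds+CnE|e(t)|.$$
Gronwall's inequality gives $\int_0^1u\le C(n^{-\theta}+n\varepsilon)\le Cn^{-\theta}$. ∎

We next remove the factor $D$ by a change of measure. A related change of measure between Dirichlet and beta processes appears in James [10]. Let $L(h)=\sum_{0\le j<h}1/g(j)$, and put
$$U=\exp\Big\{c\int_0^1L\big(N(t)+1_{\{X_0>t\}}\big)\,dt\Big\},\qquad dP^*=\frac{U}{EU}\,dP.\tag{3.5}$$
Since $U$ is symmetric, $X_0,\dots,X_n$ remain exchangeable under $P^*$.

As $L(h)=\log(h+1)+O(1)$, we have $U\le Cn^c$. Lemma 2 and the inequality $\log x\le x^\theta/\theta$ give $E\log U\ge c\log n-C$. By Jensen's inequality,
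$$P^*\le CP.\tag{3.6}$$

Write $m^*(t)=P^*(X_0>t\mid Z)$, $M=\sigma+c$ and $A(t)=\sigma+c(1-t)$. Define
$$\delta^*(t)=\frac{g(N(t))+c(1-t)}{g(n)+c},\qquad\delta^\circ(t)=\frac{N(t)+A(t)}{n+M}.$$
The second of these is a Dirichlet estimate. With $\chi(h)=h+\sigma-g(h)$,
$$\delta^*-\delta^\circ=\frac{\delta^\circ\chi(n)-\chi(N)}{g(n)+c}=O\big(n^{-1}(N+1)^{-\beta}\big).\tag{3.7}$$

**LEMMA 3.** *Under (3.3), $E^*\|m^*-\delta^*\|^2\le C\varepsilon^2$. Along a subsequence, for almost all $s<t$, the proportions of $X_1,\dots,X_n$ in $[0,s]$, $(s,t]$, $(t,\infty]$ converge in $P^*$-law to the Dirichlet distribution with parameters $\alpha=(cs,\ c(t-s),\ A(t))$.*

**PROOF.** The variable $U$ is a function of $Z$ times $\psi(X_0)$, where $\psi(x)=1/D(x\wedge1)$. Hence
$$m^*(t)=\frac{\psi(t)m(t)+\int_t^1\psi'm}{1+\int_0^1\psi'm}.\tag{3.8}$$
We have $\psi\delta=g(N)/g(n)$ and $\psi'\delta=c/g(n)$. So replacing $m$ by $\delta$ in (3.8) gives $\delta^*$. Both $\psi$ and $\psi'$ lie in $[0,C]$, whence $|m^*-\delta^*|\le C(|e|+\|e\|)$. With (3.6), this proves the first assertion.

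By (3.6), (3.7) and Lemma 2, it follows that $n\int_0^1E^*|m^*-\delta^\circ|\,dt\to0$. Pass to a subsequence on which $nE^*|m^*(t)-\delta^\circ(t)|\to0$ for almost every $t$, and take two such points $s<t$.

For a fixed triple $a$ of nonnegative integers with sum $|a|$, let $H_a$ be the event that $X_1,\dots,X_{|a|}$ fall in prescribed cells with counts $a$. Put $\mu(a)=P^*(H_a)$. Let $m_j^*$ and $\delta_j^\circ$ be the masses that the two estimates give to cell $j$, and let $\mathbf 1_j$ be the $j$th unit vector. Exchangeability gives
$$(M+|a|)\mu(a+\mathbf 1_j)-(a_j+\alpha_j)\mu(a)=(n+M)E^*[m_j^*-\delta_j^\circ;H_a]\to0.$$
By induction $\mu(a)$ tends to the corresponding Dirichlet moment. The corresponding moment of the proportions differs from $\mu(a)$ by $O(1/n)$. ∎

**3.3. The lower bound when $\sigma>2\beta$.** Here $\varepsilon=o(n^{-1-\beta})$. After passing to a further subsequence, choose $0<s<t<1$ as in Lemma 3 such that
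$$E^*|m^*(u)-\delta^*(u)|=o(n^{-1-\beta})\qquad(u=s,t).$$
Let $k=\lceil\beta\rceil$ and $H=\{X_1,\dots,X_k>t\}$. For $u=s,t$ put
$$B(u)=\frac{A(u)+k}{M+k},\qquad\xi(u)=\frac{N(u)-k}{n-k}-B(u).$$

On $H$, $\xi(u)$ is the average of $1_{\{X_i>u\}}-B(u)$ over $i>k$. Interchanging $X_0$ with each such $X_i$ shows that
$$E^*[\xi(s)(m^*-B)(t)-\xi(t)(m^*-B)(s);H]=0.$$
Since $\delta^\circ-B=\xi\cdot(n-k)/(n+M)$, the identity remains true with $m^*-\delta^\circ$ in place of $m^*-B$. Consequently
$$n^{1+\beta}E^*[\xi(s)(\delta^*-\delta^\circ)(t)-\xi(t)(\delta^*-\delta^\circ)(s);H]\to0.\tag{3.9}$$

Replace the indicator of $H$ by its conditional probability given the counts, which is $\binom{N(t)}k/\binom nk\le(N(t)/n)^k$. By (3.7) the integrand, including the factor $n^{1+\beta}$, is then bounded. Also $n^{1+\beta}(\delta^*-\delta^\circ)\to\kappa(v-v^{-\beta})$ when $N/n\to v>0$. So we may pass to the limit in (3.9) by Lemma 3.

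Weight the limiting Dirichlet law by the $k$th power of its last coordinate. The limits of $N(s)/n$ and $N(t)/n$ then become $V_1$ and $V_1V_2$, where
$$V_1\sim\mathrm{Beta}(A(s)+k,\ cs),\qquad V_2\sim\mathrm{Beta}(A(t)+k,\ c(t-s))$$
are independent. Note that $EV_1=B(s)$ and $EV_1V_2=B(t)$. The terms linear in $v$ cancel, and (3.9) becomes
$$0=\operatorname{Cov}(V_1,(V_1V_2)^{-\beta})-\operatorname{Cov}(V_1V_2,V_1^{-\beta})=(EV_2^{-\beta}-EV_2)\operatorname{Cov}(V_1,V_1^{-\beta}).$$
These moments are finite because $A(t)+k>\beta$. The first factor on the right is positive and the second is negative, a contradiction.

**3.4. The lower bound when $\sigma\le2\beta$.** Here $n^{2+\sigma}\varepsilon^2\to0$. Since $\kappa\ne0$, we can fix $k\ge2$ such that $g$ is not affine on $\{0,\dots,k\}$.

Consider the problem with $k$ observations censored at $\frac12$ and loss integrated over $[0,\frac12]$. After rescaling time, Theorem 1 shows that its gain $\gamma$ is positive. Fix $s\in(0,\frac12)$ and write $p_h=P(N(s)=h)$. We first show that
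$$p_k\le Cn^2(\varepsilon^2+Ee(s)^2).\tag{3.10}$$

Condition on the event that $X_0$ and $k$ specified subjects, and no others, survive beyond $s$. Their residual lifetimes form a sample under some prior. Given also $Z$, the probability that $X_0>t$ is $m(t)/m(s)$. On the other hand, $\delta(t)/\delta(s)$ is the estimate (3.2) computed from the $k$ residual lifetimes.

Let $\Delta\le1$ be the $L^2[s,s+\frac12]$ distance between these two ratios. Lemma 1 and the conditional Jensen inequality show that $\Delta^2$ has mean at least $\gamma$ given this event. Summing over the choices of $k$ subjects gives
$$E[m(s)\Delta^2;N(s)=k]\ge\gamma E[m(s);N(s)=k].$$
Now $m(t)-m(s)\delta(t)/\delta(s)=e(t)-e(s)\delta(t)/\delta(s)$, so $m(s)\Delta^2\le\|e\|+|e(s)|$. Also $m(s)\ge(Cn)^{-1}-|e(s)|$. Hence
$$p_k\le CnE[\|e\|+|e(s)|;N(s)=k],$$
and the Cauchy–Schwarz inequality gives (3.10).

We now carry this bound to larger counts. Let $\varepsilon_h=E[|e(s)|;N(s)=h]$. From (3.4) and $\delta\le g(N)/g(n)$,
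$$(h+1)(g(n)-g(h+1))p_{h+1}\le(n-h)g(h)p_h+Cn^2(\varepsilon_h+\varepsilon_{h+1}).$$
For $h+1\le n/2$ we have $g(n)-g(h+1)=(n-h)(1+O(1/n))$. Thus, for a constant $C_0$ and large $n$,
$$p_{h+1}\le\Big(1+\frac{C_0}n\Big)\frac{g(h)}{h+1}\,p_h+\frac{Cn(\varepsilon_h+\varepsilon_{h+1})}{h+1}.$$

Put $\pi_h=\prod_{j<h}[(1+C_0/n)g(j)/(j+1)]$. By (3.1), $\pi_h\asymp h^{\sigma-1}$ uniformly for $1\le h\le n$. Let $V=\max_{k\le h\le n/2}p_h/\pi_h$. In this range $\varepsilon_h^2\le CVh^{\sigma-1}E[e(s)^2;N(s)=h]$. Dividing the recursion by $\pi_{h+1}$ and summing gives
$$V\le Cp_k+Cn\sum_{k\le h\le n/2}h^{-\sigma}\varepsilon_h\le Cp_k+Cn\big(V\,Ee(s)^2\big)^{1/2},$$
where the last step uses the Cauchy–Schwarz inequality and $\sum h^{-1-\sigma}<\infty$.

With (3.10), this yields $V\le Cn^2(\varepsilon^2+Ee(s)^2)$. Summing over $h$ and integrating over $s$,
$$\int_0^{1/2}P(k\le N(s)\le n/2)\,ds\le Cn^{2+\sigma}\varepsilon^2\to0.$$
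But (3.6), Lemma 3 and Fatou's lemma show that the left side has a positive lower limit along the subsequence. This contradiction completes the proof of Theorem 2. ∎

**REMARK.** Every exponent greater than 2 occurs. The measure $\nu(dz)=(1+z^{1+\beta})e^{-\sigma z}(1-e^{-z})^{-1}dz$ satisfies (3.1) with $c=1$ and $\kappa=\Gamma(2+\beta)$. When $\sigma\le2\beta$ we have determined only the exponent, since a subpolynomial factor separates the two bounds.

## 4. An explicit improvement

The improvement in Theorem 1 came from the minimax theorem. We now construct one, not necessarily uniform in $F$, from a cycle of three count vectors on which Kolmogorov's criterion for reversibility fails. For a different connection between admissibility and symmetric Markov chains, see Eaton [5].

Let the $y_i$ be arbitrary and put $T=\min y_i$. Let $\delta$ be any estimate of finite risk which, for untied data and $t<T$, has the form (3.2) with $c\ge0$ and $0\le g(0)<\dots<g(n)$. If $c>0$ we require $g(0)>0$. If $c=0$ we set $D\equiv1$.

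**THEOREM 3.** *Suppose that $\Delta=g(h+2)-2g(h+1)+g(h)\ne0$ for some $0\le h\le n-2$. If $c=0$, suppose also that $g(h)>0$ and $h\le n-3$. Let $f$ be given by (4.2) below. Then, for all sufficiently small $\lambda>0$, the estimate $\delta+\lambda f'1_{[0,T)}$ has risk at most $R(F,\delta)$ for every continuous $F$, with strict inequality whenever $F(T)>0$.*

**PROOF.** Let $Q$ be the law on $[0,T]$ with $Q((t,T])=\delta(t)$ for $t<T$, and put $\psi=1/D$. For $0<s<t<T$, classify the values $X_i\wedge T$ into the cells $[0,s]$, $(s,t]$, $(t,T]$. By the calculation following (3.8), the measure $g(n)\psi\,dQ$ gives these cells the masses
$$g(n)-g(N(s))+cs,\qquad g(N(s))-g(N(t))+c(t-s),\qquad g(N(t))+c(T-t).$$
Their sum is $\Lambda=g(n)+cT$.

Put $a=(n-2-h,\,1,\,h)$. Let $q_{ij}$ be the mass of cell $j$ when the counts are $a+\mathbf 1_i$. Then
$$q_{21}=q_{31}=u:=g(n)-g(h+2)+cs>0,$$
$$q_{13}=q_{23}=v:=g(h)+c(T-t)>0,$$
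and $q_{32}-q_{12}=\Delta$. With $z=(u+v+q_{32})/\Delta$, define an antisymmetric matrix $\Omega$ by
$$\Omega_{12}=\Lambda vz,\qquad\Omega_{13}=-\Lambda(u+q_{12}z),\qquad\Omega_{23}=\Lambda u(z-1).$$
Substitution shows that
$$\sum_jq_{ij}(uv+\Omega_{ij})=0\qquad(i=1,2,3).\tag{4.1}$$

Set $b_{s,t}(x)=uv(a_i+1)(uv+\Omega_{ij})$ if the counts are $a+\mathbf 1_i$ and $x$ lies in cell $j$. For all other counts set $b_{s,t}=0$. Let $U(x)\ge1$ be the variable in (3.5), with $X_0=x$ and with the integral taken over $[0,T]$. If $c=0$, take $U\equiv1$. Define
$$f(x)=U(x)\iint_{0<s<t<T}b_{s,t}(x)\,ds\,dt.\tag{4.2}$$

Since $U(x)$ is proportional to $\psi(x)$, (4.1) gives $\int f\,dQ=0$. The function $b_{s,t}$ jumps only at $s$ and $t$. So the double integral is absolutely continuous in $x$, and its derivative is the integral of the jumps at $x$ over the other cut point. Integration by parts now yields
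$$R(F,\delta+\lambda f'1_{[0,T)})-R(F,\delta)=-2\lambda E_Ff(X_0\wedge T)+\lambda^2E_F\int_0^Tf'^2.\tag{4.3}$$
We compare both terms with
$$I(F)=\iint_{0<s<t<T}(uv)^2F(s)^{n-2-h}(F(t)-F(s))S(t)^h\,ds\,dt.$$

Let $H$ be the event that $X_2,\dots,X_n$ fall in prescribed cells with counts $a$, and write $a!=a_1!a_2!a_3!$. There are $n!/(a!(a_i+1))$ arrangements with counts $a+\mathbf 1_i$. Hence
$$E_F[U\,b_{s,t}(X_0\wedge T)]=\frac{n!}{a!}\,uv\sum_{i,j}(uv+\Omega_{ij})\,E_F[U;\,H,\ X_1\text{ in cell }i,\ X_0\text{ in cell }j].$$
The last expectation is symmetric in $i$ and $j$, so $\Omega$ drops out. Since $U\ge1$, we get $E_Ff(X_0\wedge T)\ge I(F)$.

The quantities $u$, $v$, $\Omega$, $U$ and $U'$ are bounded. The Cauchy–Schwarz inequality therefore bounds $\int_0^Tf'^2$ by a constant times $\iint(uv)^21_{\{b_{s,t}\not\equiv0\}}\,ds\,dt$. Each count vector $a+\mathbf 1_i$ has probability at most $n!\,P_F(H)$. So $E_F\int_0^Tf'^2\le KI(F)$, with $K>0$ independent of $F$.

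For $0<\lambda\le1/K$, the right side of (4.3) is at most $-\lambda I(F)$. If $F$ is continuous and $F(T)>0$, then $0<F(s)<F(t)<1$ on a nonempty open set of pairs $s<t<T$, and so $I(F)>0$. ∎

## 5. Examples

(a) *The gamma process prior.* Let the shape function be $ct$ and the intensity $\tau$. Then $\varphi_h=c\log(1+1/x)$ with $x=h+\tau$, and
$$g(h)=\frac1{\log(1+1/x)}=\int_0^1x^{1-u}(x+1)^u\,du=h+\tau+\frac12-\frac{1+o(1)}{12h}.$$
The integral shows that $g$ is strictly concave. By Theorem 1, the estimate in Theorem 6 of [7] has positive gain for every $n\ge2$ and all censoring constants. The same holds for any shape function with a positive continuous derivative on $[0,1]$.

For the linear shape function and all $y_i=1$, Theorem 2 applies with $\beta=1$ and $\sigma=\tau+\frac12$. It gives
$$G_n\asymp n^{-4}\quad(\tau>\tfrac32),\qquad G_n=n^{-\tau-5/2+o(1)}\quad(\tau\le\tfrac32).$$
At the value $\tau=1$ used in [7], the exponent is $7/2$.

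(b) *The simple homogeneous and Dirichlet process priors.* When these priors are regular they are beta processes. The estimates in Theorems 7 and 8 of [7] are then admissible in $\mathcal F$ for every $n$ and all censoring constants.

(c) *The noninformative limit of the gamma estimate.* The estimate (3.19) of [7], and its censored version in Section 6 there, have $c=0$, $g(0)=0$ and $g(h)=1/\log(1+1/h)$. Here $g(3)-2g(2)+g(1)\approx-0.0139$. Theorem 3 with $h=1$ shows that this estimate is inadmissible in $\mathcal F$ for every $n\ge4$.

(d) *The Fleming–Harrington estimate.* This is the exponential of minus the Nelson–Aalen estimate [8]. It has $c=0$ and $g(h)=\exp(\sum_{j=1}^h1/j)$. Here $g(2)-2g(1)+g(0)=e^{3/2}-2e+1\approx0.0451$. Theorem 3 with $h=0$ shows that it is inadmissible in $\mathcal F$ for every $n\ge3$, whatever the censoring constants.
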